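\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{atheorem}{Theorem}
\renewcommand{\theatheorem}{\Alph{atheorem}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}
\newtheorem*{notation}{Notation}

\def\X{{\mathcal X}}
\def\Y{{\mathcal Y}}
\def\HH{{\mathcal H}}
\def\A{{\mathcal A}}
\def\F{{\mathcal F}}
\def\PP{{\mathcal P}}
\def\R{{\mathbb R}}
\def\eps{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\title[Compression to the DS Dimension]{Sample Compression to the DS Dimension\\ for Semialgebraic Classes}
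\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The sample compression conjecture asserts that a realizable sample can be encoded by a number of examples proportional to the VC dimension. For general classes the best bound is quadratic, proper schemes may need exponentially many examples, and multiclass problems of finite DS dimension may have no bounded scheme at all. We consider classes defined by real parameters and polynomial inequalities. If such a class has DS dimension $d$ (VC dimension $d$, in the binary case), then $d$ unlabeled examples and a bounded number of bits encode a consistent concept. The number $d$ is optimal. The earlier bound for these classes was the number of parameters, which can be arbitrarily larger than $d$.

Our second result counts the bits as well. If the inequalities are linear in the parameters, and polynomially many of them decide each label, then a binary class has a scheme of total size $O(d\log d)$, however many parameters it has. The conjecture for arbitrary classes remains open.

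The proofs start from a linear identity. In the absence of pseudo-cubes, the indicator of a version space is a sum of functions that depend on $d$ examples each. We show that one of the summands locates a point of the version space.
\end{abstract}

\maketitle

\section{Introduction}

Many learning algorithms summarize their data by a few of its examples. A maximum-margin hyperplane is determined by its support vectors, and a bounding box by points on its faces. Littlestone and Warmuth~\cite{LW86} called such a summary a \emph{sample compression scheme}, and proved that compression implies learnability. The \emph{sample compression conjecture}~\cite{FW95,War03} is a quantitative converse: every binary class of VC dimension $d$ should have a scheme of size $O(d)$.

Linear bounds are known for special families, such as maximum and extremal classes~\cite{FW95,MW16}. The first general bound in terms of $d$ alone was $2^{O(d)}$, due to Moran and Yehudayoff~\cite{MY16}. Cai et al.~\cite{CGJ26} recently reduced it to $O(d^2\log^2 d)$, and later work removed the logarithms (see the account in~\cite{HS26}). For a class with $N$ concepts, Zhou, Rong and Lin~\cite{ZRL26} obtained size $O(d\log\log N)$.

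Two natural strengthenings of the conjecture are false. The first asks for a \emph{proper} scheme, whose output belongs to the class. Proper schemes of size $2^{O(d)}$ exist~\cite{Che26}, but Hanneke and Shaeiri~\cite{HS26} showed that $2^{\Omega(d)}$ examples may be necessary, with any fixed amount of side information. The second concerns multiclass problems. Brukhim, Carmon, Dinur, Moran and Yehudayoff~\cite{BCDMY22} proved that multiclass learnability is characterized by the DS dimension of Daniely and Shalev-Shwartz~\cite{DS14}. Their learner is a compression scheme whose size grows with the sample. Pabbaraju~\cite{Pab24} showed that this growth can be unavoidable, even when the DS dimension is one.

The classes used in applications are usually given by real parameters and algebraic operations. The closest earlier result for them is due to Johnson and Laskowski~\cite{JL10}: a family with $p$ parameters that is definable in an o-minimal structure compresses to $p$ examples and finitely many bits. This does not give the conjecture for such families, because the dimension that governs learning can be far smaller than $p$ (Example~\ref{ex:rank}). Can the number of parameters be replaced by that dimension?

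\begin{remark}
The dimensions and the variants of compression are defined in Section~\ref{sec:bg}. For binary classes, the DS dimension is the VC dimension. Logarithms are in base two.
\end{remark}

\subsection{Results}

Let $\HH=\{h_\theta:\theta\in\R^p\}\subseteq\Y^\X$. We say that $\HH$ has \emph{$s$ tests of degree $\Delta$} if for every $x\in\X$ there is a set $\A_x$ of at most $s$ polynomials on $\R^p$, of degree at most $\Delta$, whose signs at $\theta$ determine the label $h_\theta(x)$. A sign is one of $-,0,+$. We then call $\HH$ \emph{semialgebraic}, and \emph{piecewise linear} if $\Delta=1$. The sets $\X$ and $\Y$ are arbitrary, and so is the dependence of $\A_x$ and of the labeling rule on $x$.

\begin{atheorem}[Number of Examples $\le$ DS Dimension]\label{thm:A}
A semialgebraic class of DS dimension $d$ has a sample compression scheme that keeps at most $d$ examples and a bounded number of bits. The examples can be sent without their labels, and on finite domains the scheme is proper.
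\end{atheorem}

The number $d$ cannot be lowered in general (Example~\ref{ex:tight}). For piecewise linear classes we also control the bits.

\begin{atheorem}[Near-Linear Size]\label{thm:B}
Let $\HH$ be a binary piecewise linear class of VC dimension $d\ge2$, with $p$ parameters and $s$ tests. Suppose that $s\le d^{O(1)}$, or that $p\le d^{O(1)}$ and $\log s\le d^{O(1)}$. Then $\HH$ has a sample compression scheme of total size $O(d\log d)$.
\end{atheorem}

The first case puts no restriction on the number of parameters. The second covers classes whose labels are computed by polynomial-depth decision trees that branch on linear inequalities in polynomially many parameters. The general bound for both is $O(d^2)$. The precise statements are as follows.

\begin{theorem}\label{thm:examples}
Let $\HH$ have $p$ parameters, $s\ge1$ tests of degree $\Delta$, and DS dimension at most $d$, where $d\ge1$. Then $\HH$ has an unlabeled, locally proper scheme with $d$ examples and $b$ bits, where $b$ depends only on $p,s,\Delta$ and $d$. If $\Delta=1$, one can take
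\[
b=2+\big\lceil \min\{p,sd\}\cdot\log(2sd)\big\rceil .
\]
\end{theorem}

\begin{theorem}\label{thm:size}
Let $\HH$ be a binary piecewise linear class with $p$ parameters, $s\ge1$ tests, and VC dimension at most $d$, where $d\ge1$. Then $\HH$ has a scheme of total size
\[
O\Big(d\,\log\big(2+\min\{s,\,p/d\}\cdot\log(2sd)\big)\Big).
\]
\end{theorem}

These results fall short of the full conjecture in three ways. They do not improve the bound $O(d^2)$ for arbitrary classes. For $\Delta>1$ our bound on $b$ is very large, so the gain is in the number of examples only. Finally, $d$ is the dimension of the entire parametrized family: we may restrict the domain freely, but we may not pass to an arbitrary set of parameters.

\subsection{Roadmap}

Section~\ref{sec:bg} turns a bound on the DS dimension into a linear identity. It also introduces \emph{anchors}, which convert this identity into a compression scheme. Section~\ref{sec:linear} constructs anchors for hyperplane arrangements and proves Theorem~\ref{thm:size}. Section~\ref{sec:alg} constructs anchors for polynomials and completes the proof of Theorem~\ref{thm:examples}.

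\section{The DS Dimension and Anchors}\label{sec:bg}

\subsection{Dimensions and Schemes}

\begin{definition}[DS dimension~\cite{DS14,BCDMY22}]
A nonempty finite set $B\subseteq\Y^n$ is a \emph{pseudo-cube} if for each $w\in B$ and $i\in[n]$, some word of $B$ differs from $w$ in coordinate $i$ and nowhere else. The \emph{DS dimension} of $\HH$ is the supremum of $|T|$ over the finite sets $T\subseteq\X$ for which the restriction $\HH|_T$ contains a pseudo-cube.
\end{definition}

\begin{definition}[Sample compression~\cite{LW86}]
A \emph{scheme with $k$ examples and $b$ bits} is a map $\rho$ that takes a set of at most $k$ labeled examples and a string in $\{0,1\}^b$, and returns a function $\X\to\Y$. For every finite $\HH$-realizable sample $S$, there must be a subsample and a string on which $\rho$ returns a function consistent with $S$. The \emph{total size} is $k+b$.

The scheme is \emph{unlabeled} if $\rho$ ignores the labels. It is \emph{locally proper} if each output agrees, on each finite subset of $\X$, with some member of $\HH$. On a finite domain this is the same as being proper.
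\end{definition}

Three examples help to place the results.

\begin{example}[Many parameters, small dimension]\label{ex:rank}
Let $\theta$ and $x$ be $n\times n$ matrices, and let $h_\theta(x)=1$ if and only if $\rank(\theta-x)\le r$. There are $n^2$ parameters, but the VC dimension is bounded in terms of $r$. Indeed, for finitely many pairs $(\theta,x)$, generic matrices $A\in\R^{(r+1)\times n}$ and $B\in\R^{n\times(r+1)}$ make the condition equivalent to $\det(A\theta B-AxB)=0$. This condition has $(r+1)^2$ parameters and degree $r+1$, so the bound of~\cite{GJ95} applies. Diagonal matrices give the piecewise linear class of Hamming balls of radius $r$ in $\R^n$.
\end{example}

\begin{example}[$d$ examples are needed]\label{ex:tight}
Let $\X=\mathbb N$, and let $h_\theta$ be the indicator of $\{\theta_1,\dots,\theta_d\}$. This class is piecewise linear and has VC dimension $d$. The $\binom nd$ labelings of $[n]$ with exactly $d$ ones require different messages. With $d-1$ examples and a fixed number of bits there are only $O(n^{d-1})$ messages.
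\end{example}

\begin{example}[Finite classes]
Every finite class is piecewise linear with $p=1$ and $s=|\HH|$. So the number of bits in Theorem~\ref{thm:examples} must depend on the description of the class, by the lower bound of~\cite{HS26}. Removing the logarithm from Theorem~\ref{thm:size} would prove the conjecture for all finite classes, and hence for all classes~\cite{BDL98}.
\end{example}

\subsection{A Linear Identity}

The next lemma is our only use of the DS dimension. For binary classes it underlies the algebraic proofs of Sauer's lemma~\cite{FP83,Smo97}. The polynomial method was brought to the DS dimension by Hanneke, Meng, Moran and Shaeiri~\cite{HMMS26} and by Pabbaraju~\cite{Pab26}. We include a proof of the form we need.

\begin{lemma}\label{lem:identity}
Let $D$ be a finite set, and let $W\subseteq\Y^D$ be a finite class of DS dimension at most $d$. Every function $G:W\to\R$ can be written as
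\[
G(w)=\sum_{T\subseteq D,\ |T|\le d}G_T(w|_T).
\]
\end{lemma}

\begin{proof}
Otherwise some nonzero $\nu\in\R^W$ is orthogonal to all functions of this form. For $T\subseteq D$, define the marginal $\nu_T(u)=\sum_{w:\,w|_T=u}\nu(w)$. Then $\nu_T=0$ for $|T|\le d$, while $\nu_D\ne0$. Take a minimal $T$ with $\nu_T\neq0$, so that $|T|>d$.

Let $u\in\supp\nu_T$ and $x\in T$. The sum of $\nu_T$ over the words that agree with $u$ outside $x$ is a value of $\nu_{T\setminus\{x\}}$, and so it is zero. Hence another of these words lies in $\supp\nu_T$. This makes $\supp\nu_T\subseteq W|_T$ a pseudo-cube, a contradiction.
\end{proof}

\subsection{Anchors}

Consider a nonzero sum of step functions on the line. It is nonzero far to the left, or at a breakpoint of one of the summands, or just to the right of such a breakpoint. So each summand can nominate a few points in advance, and one of the nominated points lies in the support of the sum. We give this property a name.

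\begin{definition}[Anchors]
Let $(U_i)_{i\in I}$ be a finite family of vector spaces of real functions on $\R^p$. Sets $L_i\subseteq\R^p$ are \emph{anchors} for the family if, for every $J\subseteq I$, every nonzero $g\in\sum_{i\in J}U_i$ is nonzero at some point of $\bigcup_{i\in J}L_i$. Anchors for a family of functions are anchors for the spaces that they individually span.
\end{definition}

Small anchors are useful when their size does not depend on $|I|$. For $T\subseteq\X$, let $\A_T=\bigcup_{x\in T}\A_x$, and let $U_T$ be the space of functions on $\R^p$ that depend only on the signs of $\A_T$.

\begin{prop}[Anchors Give Compression]\label{prop:reduction}
Let $\HH$ be semialgebraic with DS dimension at most $d$. Suppose that for every finite $\X_0\subseteq\X$, the spaces $U_T$ with $T\subseteq\X_0$ and $|T|\le d$ have anchors $L_T$ of size at most $N$. Then $\HH$ has an unlabeled, locally proper scheme with $d$ examples and $\lceil\log N\rceil$ bits.
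\end{prop}

\begin{proof}
First assume that $\X$ is finite. Given $T$ and an index $j$, the reconstruction returns $h_\theta$, where $\theta$ is the $j$'th point of $L_T$. Unused indices return a fixed concept.

Let $S$ be a realizable sample on the set of points $D$. Let $g(\theta)$ be $1$ if $h_\theta$ is consistent with $S$, and $0$ otherwise. Then $g$ is nonzero, and it is a function of $h_\theta|_D$. Lemma~\ref{lem:identity}, applied to the finite class $\HH|_D$, gives
\[
g\in\sum_{T\subseteq D,\ |T|\le d}U_T .
\]
So $g(\theta)=1$ for some $T\subseteq D$ with $|T|\le d$ and some $\theta\in L_T$. The compressor sends $T$ and the index of $\theta$. Infinite domains are handled by compactness in Appendix~\ref{app:compact}.
\end{proof}

\begin{remark}
The proof uses the dimension only on the points of $S$. So even if $\HH$ has a larger dimension, the scheme succeeds on each realizable sample on which the dimension is at most $d$.
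\end{remark}

\section{Piecewise Linear Classes}\label{sec:linear}

The goal of this section is the following bound.

\begin{prop}[Anchors for Arrangements]\label{prop:linear}
Let $(\A_i)_{i\in I}$ be a finite family of sets of affine functions on $\R^p$, each of size at most $m$, where $m\ge1$. Let $U_i$ be the space of functions that depend only on the signs of $\A_i$. Then $(U_i)$ has anchors of size at most $4(2m)^{\min\{p,m\}}$.
\end{prop}

\subsection{Outline}

Let $g=\sum_i f_i$ be nonzero, with $f_i\in U_i$. The support of $g$ may be tiny compared with the supports of the summands, so we must follow the cancellations. We apply only linear operations to the identity, and we use two of them.

The first operation \emph{peels} away the parts of the summands whose dimension exceeds that of $\supp g$. The second takes \emph{jumps} across a chain of flats. Some iterated jump of $g$ is nonzero, so the same jump of some summand is nonzero. This forces the entire chain to come from a single $\A_i$, and each $\A_i$ has few chains. Iterated jumps along flags go back to the work of Varchenko and Gelfand on hyperplane arrangements~\cite{VG87}.

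\begin{notation}
Discard constant functions, and put $\A=\bigcup_i\A_i$. A \emph{face} is a nonempty set of points with a prescribed sign vector for $\A$. A \emph{flat} is the common zero set of a subset of $\A$, when this set is nonempty; in particular $\R^p$ is a flat. It is an \emph{$i$-flat} if the subset can be taken inside $\A_i$. The \emph{regions} of a flat $F$ are the faces whose affine hull is $F$. Let $V_r$ be the space of functions that are constant on faces and vanish on all faces of dimension greater than $r$.
\end{notation}

\subsection{Peeling}

\begin{claim}\label{clm:flat}
Let $f\in U_i\cap V_r$, and let $F$ be an $r$-dimensional flat that is not an $i$-flat. Then $f$ vanishes on every region of $F$.
\end{claim}

\begin{proof}
A region of $F$ lies in a set $R$ on which the signs of $\A_i$ are prescribed. The affine hull of $R$ is an $i$-flat that contains $F$, so its dimension exceeds $r$. Since $R$ is a finite union of faces, it contains a face of dimension greater than $r$. The function $f$ vanishes on this face and is constant on $R$.
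\end{proof}

\begin{lemma}\label{lem:peel-linear}
For $1\le r\le p$, there is a linear map $Q_r:V_r\to V_{r-1}$ that is the identity on $V_{r-1}$ and maps $U_i\cap V_r$ into $U_i$ for every $i$.
\end{lemma}

\begin{proof}
For each $r$-dimensional flat $F$, choose a direction $a_F$ parallel to $F$, along which no function in $\A$ is constant unless it is constant on $F$. For $\theta\in F$ and small $\eps>0$, the point $\theta+\eps a_F$ then lies in a region of $F$. Define
\[
\sigma_Ff(\theta)=\begin{cases}\lim_{\eps\downarrow0}f(\theta+\eps a_F)&\theta\in F,\\ 0&\theta\notin F,\end{cases}
\qquad\qquad Q_rf=f-\sum_F\sigma_Ff .
\]
The sign of an affine function at $\theta+\eps a_F$ is determined by its sign at $\theta$ and its slope along $a_F$. So $\sigma_Ff$ is constant on faces. For the same reason, $\sigma_Ff\in U_i$ when $f\in U_i$ and $F$ is an $i$-flat. When $f\in U_i\cap V_r$ and $F$ is not an $i$-flat, Claim~\ref{clm:flat} gives $\sigma_Ff=0$. Thus $Q_r$ maps $U_i\cap V_r$ into $U_i$.

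A face of dimension greater than $r$ meets no $r$-dimensional flat. A face of dimension $r$ meets exactly one such flat $F$, and $\sigma_Ff=f$ on it. Hence $Q_rf\in V_{r-1}$. Finally, if $f\in V_{r-1}$, then $f$ vanishes on the regions of every $F$, and so $Q_rf=f$.
\end{proof}

\subsection{Jumps}

Fix a base region $R_F$ in each flat $F$. For each pair of flats $F'\subset F$ of relative codimension one, choose a positive side of $F'$ in $F$. Each region $R$ of $F'$ borders two regions $R^+$ and $R^-$ of $F$. For a function $\varphi$ on the regions of $F$, define a function on the regions of $F'$ by
\[
(\partial_{F'}\varphi)(R)=\varphi(R^+)-\varphi(R^-).
\]
A \emph{chain} is a sequence of flats $C=(F_0\supset F_1\supset\dots\supset F_j)$, with $j\ge0$, in which the dimension drops by one at each step. For a function $f$ that is constant on faces, restrict $f$ to the regions of $F_0$ and put
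\[
\tau_C(f)=(\partial_{F_j}\cdots\partial_{F_1}f)(R_{F_j}).
\]
This is a signed sum of the values of $f$ on at most $2^j$ regions of $F_0$. Choose a point in each of these regions, and call the resulting set $L_C$. It depends on $C$ and not on $f$.

\begin{lemma}\label{lem:jumps}
Let $F_0$ be a flat of dimension $r$.
\begin{enumerate}[(a)]
\item If $g\in V_r$ is nonzero on some region of $F_0$, then $\tau_C(g)\ne0$ for some chain $C$ that starts at $F_0$.
\item If $f\in U_i\cap V_r$ and $\tau_C(f)\ne0$ for a chain $C$ that starts at $F_0$, then all the flats in $C$ are $i$-flats.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Any two regions of a flat $F$ are joined by a segment that crosses only flats of codimension one in $F$, and crosses each of them in one of its regions. So if $\varphi$ is a nonzero function on the regions of $F$, then either $\varphi(R_F)\neq0$, or $\partial_{F'}\varphi\ne0$ for some $F'$. In the first case we stop, and in the second we continue in $F'$. The process ends because the dimension decreases.

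(b) Claim~\ref{clm:flat} shows that $F_0$ is an $i$-flat. Suppose that $F$ is an $i$-flat, and that a function $\varphi$ on its regions depends only on the signs of $\A_i$. Let $F'\subset F$ have codimension one, and let $R$ be a region of $F'$. A function in $\A_i$ that does not vanish on $F'$ has the same nonzero sign on $R$, $R^+$ and $R^-$. A function that vanishes on $F'$ has signs on $R^+$ and $R^-$ that do not depend on $R$. So $\partial_{F'}\varphi$ again depends only on the signs of $\A_i$.

If $F'$ is not an $i$-flat, then each function in $\A_i$ that vanishes on $F'$ also vanishes on $F$. In that case $R^+$ and $R^-$ have the same signs for $\A_i$, and $\partial_{F'}\varphi=0$. Part (b) follows by induction along the chain.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Let $L_i$ be the union of the sets $L_C$ over all chains of $i$-flats. Suppose that such a chain has $j$ steps and that its last flat has codimension $q$ in $\R^p$. Then $j\le q\le n$, where $n=\min\{p,m\}$. The chain is specified by $j$ and a list of $q$ functions from $\A_i$: the first $q-j$ cut out $F_0$, and each of the others cuts out the next flat. Therefore
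\[
|L_i|\le\sum_{q=0}^n\sum_{j=0}^q m^q2^j\le 2\sum_{q=0}^n(2m)^q\le4(2m)^n .
\]

Let $g=\sum_{i\in J}f_i$ be nonzero, with $f_i\in U_i$. Let $r$ be the largest dimension of a face on which $g$ is nonzero, and let $F_0$ be the affine hull of such a face. Apply $Q_p,Q_{p-1},\dots,Q_{r+1}$ in turn to both sides. They fix $g$, so
\[
g=\sum_{i\in J}f_i'\qquad\text{with}\qquad f_i'\in U_i\cap V_r .
\]
By Lemma~\ref{lem:jumps}(a), there is a chain $C$ starting at $F_0$ with $\tau_C(g)\ne0$. In particular, $g$ is nonzero at a point of $L_C$. By linearity, $\tau_C(f_i')\ne0$ for some $i\in J$. Lemma~\ref{lem:jumps}(b) now gives $L_C\subseteq L_i$.
\end{proof}

\subsection{Wrapping-up}

Propositions~\ref{prop:reduction} and~\ref{prop:linear}, with $m=sd$, prove Theorem~\ref{thm:examples} for $\Delta=1$. To reduce the total size, we treat the concepts indexed by the side information as a finite class, and compress the sample again.

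\begin{fact}[{Zhou, Rong and Lin~\cite[Corollary~4]{ZRL26}}]\label{fact:finite}
A binary class with at most $N$ concepts and VC dimension at most $d$, where $d\ge1$, on an arbitrary domain, has a labeled scheme with no side information that keeps $O\big(d\log(2+\log(2N)/d)\big)$ examples.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Let $\rho$ be the scheme of Theorem~\ref{thm:examples}, with $b=O(\min\{p,sd\}\log(2sd))$ bits. For $|T|\le d$, put
\[
\HH_T=\{\rho(T,\sigma):\sigma\in\{0,1\}^b\}.
\]
This class has at most $2^b$ members. It has VC dimension at most $d$, because $\rho$ is locally proper. Fix for each $T$ a scheme for $\HH_T$ as in Fact~\ref{fact:finite}.

A realizable sample $S$ contains a set $T$ of at most $d$ points for which $S$ is $\HH_T$-realizable. The compressor sends the examples at $T$ together with the compression of $S$ for the class $\HH_T$. Two bits per example, listed in a fixed order of $\X$, identify these two sets. The total size is $O(d\log(2+b/d))$, as required.
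\end{proof}

Theorem~\ref{thm:B} is a special case of Theorem~\ref{thm:size}.

\section{Semialgebraic Classes}\label{sec:alg}

\subsection{Outline}

We again peel and then take jumps. Irreducible polynomials take the place of flats. The property we need from them is that two different ones share a root only on a negligible set of vertical lines. A jump along one of them can therefore come only from summands in whose description it occurs. The induction on coordinates follows the pattern of cylindrical algebraic decomposition, except that each summand is charged only for its own polynomials.

A function on $\R^n$ has \emph{complexity at most $c$} if it takes integer values in $[-c,c]$ and depends only on the signs of at most $c$ nonzero polynomials of degree at most $c$. We call these its \emph{describing polynomials}. In this section, \emph{bounded} means bounded in terms of $c$ and the dimension of the ambient space. A bound never depends on the number of functions in a family or on the coefficients of any polynomial.

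\begin{prop}[Anchors for Polynomials]\label{prop:alg}
Every finite family of functions of complexity at most $c$ on $\R^p$ has anchors of bounded size.
\end{prop}

We use the following standard facts~\cite{BCR98}. A \emph{null} set has Lebesgue measure zero, and the single point of $\R^0$ has measure one.

\begin{fact}\label{fact:rag}\leavevmode
\begin{enumerate}[(a)]
\item A set defined over the reals by a first-order formula of bounded length, whose polynomials have bounded degree, is described by boundedly many polynomials of bounded degree. If it is finite, then its size is bounded.
\item A semialgebraic subset of $\R^n$ is null if and only if its dimension is less than $n$. It then lies in the zero set of a nonzero polynomial, whose degree is bounded if the set has a bounded description.
\item Linear maps do not increase the dimension of a semialgebraic set $M$, and they preserve it if their fibers on $M$ are finite. For nonempty $M$, the frontier $\overline M\setminus M$ has smaller dimension than $M$.
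\item A semialgebraic set can be partitioned into finitely many smooth semialgebraic submanifolds, compatibly with any finite family of semialgebraic sets.
\item If $M\subseteq\R^p$ is semialgebraic and $\dim M\le r\le p$, then some linear map $\R^p\to\R^r$ has finite fibers on $M$ (Noether normalization).
\end{enumerate}
\end{fact}

\begin{notation}
Families are indexed, so a function may occur more than once. A member $f$ \emph{occurs} in the combination $g=\sum_f\alpha_ff$ if $\alpha_f\ne0$. For a nonzero polynomial $q(y,t)$, with $t$ a single variable, its \emph{vertical factors} are its irreducible factors of positive degree in $t$, taken up to scalars. We write $t_{P,j}(y)$ for the $j$'th smallest real root of $P(y,\cdot)$. It is undefined if $P(y,\cdot)$ is identically zero or has fewer than $j$ real roots.
\end{notation}

Two different vertical factors $P,P'$ are coprime in $\R(y)[t]$, so some combination $AP+BP'$, with polynomial $A$ and $B$, is a nonzero polynomial in $y$ alone. Hence
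\begin{equation}\label{eq:coprime}
\{y: P(y,\cdot)\text{ and }P'(y,\cdot)\text{ have a common real root}\}\quad\text{is null.}
\end{equation}

\subsection{Jumps}

We first deal with combinations whose support has full dimension. For the induction, the anchors must be able to avoid a given null set.

\begin{lemma}\label{lem:full}
Let $\F$ be a finite family of functions of complexity at most $c$ on $\R^r$, and let $Z\subseteq\R^r$ be a null semialgebraic set. There are sets $L(f)\subseteq\R^r\setminus Z$ of bounded size with the following property. If a combination $g$ of $\F$ is not zero almost everywhere, then it is nonzero at a point of $L(f)$, for some $f$ that occurs in it.
\end{lemma}

\begin{proof}
For $r=0$, take the single point of $\R^0$. For $r\ge1$, write points as $(y,t)\in\R^{r-1}\times\R$. Let $\PP(f)$ be the set of vertical factors of the describing polynomials of $f$, and let $\PP=\bigcup_f\PP(f)$. Note that $|\PP(f)|\le c^2$.

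Let $Z'$ be the set of $y$ for which the fiber $Z_y$ is infinite, or some describing polynomial vanishes identically in $t$, or two members of $\PP$ have a common real root. This semialgebraic set is null, by Fubini's theorem and~\eqref{eq:coprime}. For $y\notin Z'$, each $f(y,\cdot)$ is a step function whose breakpoints are roots of members of $\PP(f)$.

Define linear operators by
\[
D_0f(y)=\lim_{t\to-\infty}f(y,t),\qquad
D_{P,j}f(y)=f\big(y,t_{P,j}(y)^+\big)-f\big(y,t_{P,j}(y)^-\big),
\]
for $P\in\PP$ and $j\le c$. Here the superscripts denote one-sided limits, and the value is $0$ if the root is undefined. By Fact~\ref{fact:rag}(a), these functions have bounded complexity for $f\in\F$. Moreover,
\begin{equation}\label{eq:sparse}
D_{P,j}f=0\ \text{ outside }Z',\ \text{ unless }P\in\PP(f).
\end{equation}

Apply the induction hypothesis, with the null set $Z'$, to the family $(D_0f)_{f\in\F}$. Apply it also, for each $(P,j)$ separately, to the family of the $D_{P,j}f$ with $P\in\PP(f)$. Build $L(f)$ as follows.
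\begin{itemize}
\item[--] For each point $y$ assigned to $D_0f$, add a point $(y,t)$, with $t$ below $Z_y$ and below all roots of members of $\PP$ over $y$.
\item[--] For each point $y$ assigned to some $D_{P,j}f$, add the two points $(y,t_{P,j}(y)\pm\eta)$, if the root is defined. Take $\eta>0$ smaller than the distance from this root to every other root over $y$ and to every other point of $Z_y$.
\end{itemize}
The set $L(f)$ avoids $Z$ and has bounded size.

Suppose that $g$ is not zero almost everywhere. Then for a set of $y\notin Z'$ of positive measure, the step function $g(y,\cdot)$ is nonzero on an interval. For each such $y$, its value at $-\infty$ or one of its jumps is nonzero. So one of the finitely many functions $D_0g$ and $D_{P,j}g$ is not zero almost everywhere.

Suppose it is $D_{P,j}g$. By~\eqref{eq:sparse}, outside $Z'$ it equals $\sum_{f:\,P\in\PP(f)}\alpha_fD_{P,j}f$. The induction hypothesis gives an $f$ that occurs in $g$, with $P\in\PP(f)$, and a point $y\notin Z'$ assigned to $D_{P,j}f$, such that $D_{P,j}g(y)\ne0$. So $g$ is nonzero at one of the two corresponding points of $L(f)$. The case of $D_0g$ is the same, with one point in place of two.
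\end{proof}

Next we allow supports of lower dimension, provided that no summand has larger dimension than the sum.

\begin{lemma}\label{lem:top}
Let $\F$ be a finite family of functions of complexity at most $c$ on $\R^p$, whose supports have dimension at most $r$, where $0\le r\le p$. There are sets $L(f)$ of bounded size such that each combination $g$ with $\dim\supp g=r$ is nonzero at a point of $L(f)$, for some $f$ that occurs in it.
\end{lemma}

\begin{proof}
For $r=p$ this is Lemma~\ref{lem:full}, so assume $r<p$. Let $M=\bigcup_f\supp f$, and let $\pi:\R^p\to\R^r$ be linear with finite fibers on $M$. For each $y$, almost every linear functional is injective on $M\cap\pi^{-1}(y)$. By Fubini's theorem, one functional $\ell$ is injective on $M\cap\pi^{-1}(y)$ for almost every $y$.

The image of $\supp f$ under $(\pi,\ell)$ is a subset of $\R^r\times\R$ with a bounded description and dimension at most $r$. So it lies in the zero set of a nonzero polynomial $q_f(y,t)$ of bounded degree. Let $\PP(f)$ be the set of vertical factors of $q_f$, and let $\PP=\bigcup_f\PP(f)$. Let $Z$ be the null set of $y$ for which $\ell$ is not injective on $M\cap\pi^{-1}(y)$, or some $q_f(y,\cdot)$ is identically zero, or two members of $\PP$ have a common real root.

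For $P\in\PP$ and $j\le\deg P$, define
\[
E_{P,j}f(y)=\sum\big\{f(\theta):\ \pi(\theta)=y,\ \ell(\theta)=t_{P,j}(y)\big\},
\]
with value $0$ if the root is undefined. For $f\in\F$, the sum has boundedly many nonzero terms, so $E_{P,j}f$ has bounded complexity. Two properties hold for $y\notin Z$. First, $E_{P,j}f(y)=0$ unless $P\in\PP(f)$. Second, at most one point of $M$ appears in the sum. We call it $\theta_{P,j}(y)$ when it exists, and every point of $M\cap\pi^{-1}(y)$ has this form.

For each $(P,j)$, apply Lemma~\ref{lem:full}, with the null set $Z$, to the functions $E_{P,j}f$ with $P\in\PP(f)$. Let $L(f)$ consist of the points $\theta_{P,j}(y)$, where $P\in\PP(f)$ and $y$ is assigned to $E_{P,j}f$. Its size is bounded.

If $\dim\supp g=r$, then $\pi(\supp g)$ has positive measure. So some $E_{P,j}g$ is not zero almost everywhere. Outside $Z$, it is a combination of the $E_{P,j}f$ with $P\in\PP(f)$. Lemma~\ref{lem:full} gives such an $f$ that occurs in $g$, and a point $y$ assigned to $E_{P,j}f$, with
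\[
g\big(\theta_{P,j}(y)\big)=E_{P,j}g(y)\ne0 .\qedhere
\]
\end{proof}

\subsection{Peeling}

\begin{lemma}\label{lem:peel-alg}
Let $\F$ be a finite family of functions of complexity at most $c$ on $\R^p$, whose supports have dimension at most $r$, where $1\le r\le p$. There is a linear map $Q$, defined on the span of $\F$, such that:
\begin{enumerate}[(a)]
\item For $f\in\F$, the function $Qf$ has bounded complexity and $\dim\supp Qf<r$.
\item If $g$ is in the span of $\F$ and $\dim\supp g<r$, then $Qg=g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M$ be the closure of $\bigcup_f\supp f$, and let $\pi:\R^p\to\R^r$ be linear with finite fibers on $M$. Partition $M$ into finitely many smooth semialgebraic strata, on each of which every $f\in\F$ is constant. Let $M_0$ be the union of the strata of dimension less than $r$.

The set $\pi(M_0)$ lies in the zero set of a nonzero polynomial. Choose a nonzero $a\in\R^r$ at which the top homogeneous part of this polynomial does not vanish. Then every line in direction $a$ meets $\pi(M_0)$ in finitely many points. Define
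\[
\sigma f(\theta)=\lim_{\delta\downarrow0}\ \lim_{\eps\downarrow0}\ \sum\big\{f(\theta'):\ |\theta'-\theta|<\delta,\ \pi(\theta')=\pi(\theta)+\eps a\big\},
\qquad Qf=f-\sigma f .
\]
For $f\in\F$, the sum has boundedly many nonzero terms, so it is a function of $(\theta,\delta,\eps)$ of bounded complexity. The limits exist, since a semialgebraic function of one variable with finitely many values is constant on some interval $(0,\eta)$. By Fact~\ref{fact:rag}(a), $\sigma f$ and $Qf$ have bounded complexity. The operator $\sigma$ is linear.

For (b), note that $g$ is constant on strata, so $\supp g\subseteq M_0$. For each $\theta$ and all small $\eps>0$, the point $\pi(\theta)+\eps a$ is not in $\pi(M_0)$. Hence $\sigma g=0$.

It remains to bound the dimension in (a). Outside the closed set $M$, both $f$ and $\sigma f$ vanish. Remove from $M$ the set $M_0$, the frontiers of all strata, and the critical points of $\pi$ on the $r$-dimensional strata. The critical points form a set of dimension less than $r$, since otherwise the constant rank theorem would give an infinite fiber of $\pi$. So the entire removed set has dimension less than $r$.

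Near a remaining point $\theta$, the set $M$ coincides with a single stratum, which $\pi$ maps diffeomorphically onto a neighborhood of $\pi(\theta)$. For small $\delta$, and then small $\eps$, exactly one point of $M$ appears in the sum, and it lies in the stratum of $\theta$. Thus $\sigma f(\theta)=f(\theta)$.
\end{proof}

\subsection{Wrapping-up}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
We use induction on an upper bound $r\le p$ for the dimensions of the supports, for all $c$ simultaneously. For $r=0$, Lemma~\ref{lem:top} suffices. For $r\ge1$, let $L(f)$ be the sets given by Lemma~\ref{lem:top}, and let $Q$ be the map given by Lemma~\ref{lem:peel-alg}. By induction, the family $(Qf)_{f\in\F}$ has anchors $L'(f)$ of bounded size.

The sets $L(f)\cup L'(f)$ are anchors for $\F$. Indeed, let $g=\sum_f\alpha_ff$ be nonzero. If $\dim\supp g=r$, then Lemma~\ref{lem:top} applies. Otherwise
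\[
g=Qg=\sum_f\alpha_f\,Qf,
\]
so $g$ is nonzero at a point of $L'(f)$ for some $f$ with $\alpha_f\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
The case $\Delta=1$ was proved in Section~\ref{sec:linear}. In general, let $\X_0\subseteq\X$ be finite, and let $T\subseteq\X_0$ have at most $d$ points. The space $U_T$ is spanned by the indicators of the at most $3^{sd}$ sign conditions on $\A_T$. Each of them has complexity at most $\max\{sd,\Delta\}$.

Apply Proposition~\ref{prop:alg} to the family of all these indicators, indexed by $T$ and the sign condition. Let $L_T$ be the union of the anchors of the indicators that belong to $T$. These sets are anchors for the spaces $U_T$, and their size is bounded in terms of $p,s,\Delta$ and $d$. Proposition~\ref{prop:reduction} gives the scheme.
\end{proof}

Theorem~\ref{thm:A} follows from Theorem~\ref{thm:examples}.

\begin{thebibliography}{99}

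\bibitem{BDL98}
S.~Ben-David and A.~Litman.
Combinatorial variability of Vapnik--Chervonenkis classes with applications to sample compression schemes.
\emph{Discrete Applied Mathematics}, 86:3--25, 1998.

\bibitem{BCR98}
J.~Bochnak, M.~Coste, and M.-F.~Roy.
\emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BCDMY22}
N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran, and A.~Yehudayoff.
A characterization of multiclass learnability.
In \emph{FOCS}, 2022. arXiv:2203.01550.

\bibitem{CGJ26}
Y.~Cai, V.~Gupta, Y.~Jiang, C.~Liaw, A.~Mehta, S.~Moran, G.~Velegkas, D.~Wang, and M.~K.~Warmuth.
Near-quadratic sample compression for all VC classes.
arXiv:2611.25011, 2026.

\bibitem{Che26}
A.~Chernikov.
Proper sample compression schemes for VC classes.
arXiv:2611.40502, 2026.

\bibitem{DS14}
A.~Daniely and S.~Shalev-Shwartz.
Optimal learners for multiclass problems.
In \emph{COLT}, 2014.

\bibitem{FW95}
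S.~Floyd and M.~K.~Warmuth.
Sample compression, learnability, and the Vapnik--Chervonenkis dimension.
\emph{Machine Learning}, 21:269--304, 1995.

\bibitem{FP83}
P.~Frankl and J.~Pach.
On the number of sets in a null $t$-design.
\emph{European Journal of Combinatorics}, 4:21--23, 1983.

\bibitem{GJ95}
P.~W.~Goldberg and M.~R.~Jerrum.
Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers.
\emph{Machine Learning}, 18:131--148, 1995.

\bibitem{HMMS26}
S.~Hanneke, Q.~Meng, S.~Moran, and A.~Shaeiri.
An optimal Sauer lemma over $k$-ary alphabets.
arXiv:2604.12952, 2026.

\bibitem{HS26}
S.~Hanneke and A.~Shaeiri.
Proper sample compression requires exponential size.
arXiv:2612.44200, 2026.

\bibitem{JL10}
H.~R.~Johnson and M.~C.~Laskowski.
Compression schemes, stable definable families, and o-minimal structures.
\emph{Discrete \& Computational Geometry}, 43:914--926, 2010.

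\bibitem{LW86}
N.~Littlestone and M.~K.~Warmuth.
Relating data compression and learnability.
Unpublished manuscript, 1986.

\bibitem{MW16}
S.~Moran and M.~K.~Warmuth.
Labeled compression schemes for extremal classes.
In \emph{ALT}, 2016.

\bibitem{MY16}
S.~Moran and A.~Yehudayoff.
Sample compression schemes for VC classes.
\emph{Journal of the ACM}, 63(3), 2016.

\bibitem{Pab24}
C.~Pabbaraju.
Multiclass learnability does not imply sample compression.
In \emph{ALT}, 2024. arXiv:2308.06424.

\bibitem{Pab26}
C.~Pabbaraju.
The optimal sample complexity of multiclass and list learning.
arXiv:2604.24749, 2026.

\bibitem{Smo97}
R.~Smolensky.
Well-known bound for the VC-dimension made easy.
\emph{Computational Complexity}, 6:299--300, 1997.

\bibitem{VG87}
A.~N.~Varchenko and I.~M.~Gelfand.
Heaviside functions of a configuration of hyperplanes.
\emph{Functional Analysis and Its Applications}, 21:255--270, 1987.

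\bibitem{War03}
M.~K.~Warmuth.
Compressing to VC dimension many points.
In \emph{COLT}, 2003.

\bibitem{ZRL26}
J.~Zhou, H.~Rong, and C.~Lin.
Length-sensitive sample compression for finite VC classes.
arXiv:2612.25653, 2026.

\end{thebibliography}

\appendix

\section{Infinite Domains}\label{app:compact}

We finish the proof of Proposition~\ref{prop:reduction} with a compactness argument in the manner of~\cite{BDL98}.

For each $x\in\X$, the set $\Y_x=\{h(x):h\in\HH\}$ is finite. Let $\overline\HH$ be the closure of $\HH$ in the compact product $\prod_x\Y_x$. Its members are the functions that agree with some concept on each finite set. A \emph{table} assigns a member of $\overline\HH$ to each pair $(T,j)$, where $T\subseteq\X$, $|T|\le d$ and $j\in[N]$. The space of tables is compact, by Tychonoff's theorem.

For a finite realizable sample $S$, let $K_S$ be the set of tables in which some entry $(T,j)$, with $T$ among the points of $S$, is consistent with $S$. This condition involves finitely many entries and finitely many points, so $K_S$ is closed. Any finite collection of samples lies in a finite set $\X_0$. The finite case of the proof, applied to $\X_0$, gives entries $h_\theta\in\HH$ that serve all these samples, and the other entries can be filled arbitrarily. So the sets $K_S$ have the finite intersection property. Any table in their common intersection is the required scheme.

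\end{document}
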